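# Distributionally Robust Average-Reward Reinforcement Learning: The Span-Free Price of Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the sample complexity of robust average-reward estimation at small radii when no bound on the bias span or mixing time is assumed. Let $S$ be the number of states, $p$ a lower bound on the positive nominal transition probabilities, and $\delta$ the radius. Without robustness, estimating the gain of a one-action model to accuracy $\varepsilon$ takes $\widetilde\Theta(S/(p\varepsilon^2))$ samples per state. We show that KL and $f_k$ balls *multiply* this number by $\Lambda=1+S\sqrt{\delta/p}$, while total variation balls *divide* it by the same factor. Wasserstein balls can multiply it by $S$ even at an exponentially small radius. For KL and $f_k$ balls with $K$ decision states, the factor is $K+\Lambda$, for both gain estimation and policy learning and under both SA- and S-rectangularity. In particular, the exponential sample bound of Lu, Chen and Si (2026) can be replaced by a polynomial one, although their algorithm does need exponentially many samples.

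## 1 Introduction

Average-reward reinforcement learning evaluates a policy by its long-run reward per step, called its gain. The distributionally robust version guards against a misspecified simulator by letting an adversary choose the transitions from a ball around the nominal ones. A basic statistical question is how much data this protection costs.

Lu, Chen and Si (2026), henceforth LCS, give guarantees for Kullback–Leibler (KL), $f_k$, total variation (TV) and Wasserstein balls. Their algorithm uses $\widetilde O(H^2/(p\varepsilon^2))$ samples per state-action pair for the gain and $\widetilde O(H^2/(p^2\varepsilon^2))$ for a policy, where $H$ is the robust bias span. To make these bounds explicit, they show that $H=O((2/p)^{S-1})$ for divergence balls, and that $H$ can be as large as $p^{-(S-1)}$. The resulting sample bound is exponential, and no better estimate of $H$ can remove this.

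We ask what the true complexity is in terms of $S$, $p$ and $\delta$. Write
$$N_0=\frac{S}{p\varepsilon^2},\qquad \Lambda=1+S\sqrt{\delta/p}.$$
Our contributions are the following, with matching upper and lower bounds in Theorems 1 and 2.

- **A square-root law for divergence balls.** With $K$ decision states, $\widetilde\Theta(N_0(K+\Lambda))$ samples per pair are necessary and sufficient. Statistically, the adversary is therefore worth about $S\sqrt{\delta/p}$ decision states. At the largest radius covered by the span bound of LCS, a model with no decisions is as hard as one with a decision at every state.
- **The reciprocal law for TV balls.** With one action, the complexity is $\widetilde\Theta(N_0/\Lambda)$. The KL and TV rates leave the non-robust rate at the same radius $\delta\asymp p/S^2$, in opposite directions.
- **The full price for Wasserstein balls.** With one action and a worst-case ground metric, the complexity is $\widetilde\Theta(N_0S)$ down to exponentially small radii.
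- **An exponential separation.** An undiscounted plug-in method attains all these rates. The algorithm of LCS can need $\Omega(p^{-2(S-1)}\varepsilon^{-2})$ samples per pair (Theorem 3).

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 states the results and Section 5 describes the main hard instance. Proofs are in the appendices.

## 2 Literature Review

**Average-reward RL.** Without robustness, the optimal rate for policy learning in terms of the span is $\widetilde\Theta(H/\varepsilon^2)$ per pair (Zurek and Chen, 2024, 2026). A separate line of work shows that relative errors of size $\eta$ in the transition probabilities change long-run values by $O(S\eta)$ (O'Cinneide, 1993; Solan, 2003; Chatterjee, 2012). Křetínský, Pérez and Raskin (2018) apply this to learning. Together with a Chernoff bound, it already gives $\widetilde O(S^2/(p\varepsilon^2))$ samples per pair for ordinary MDPs. Theorem 1(c) is a direct extension of that argument, but the argument does not reveal how the rate depends on $\delta$.

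**Distributionally robust RL.** Existing average-reward bounds depend on a mixing time (Xu, Mondal and Aggarwal, 2025; Chen, Wang and Si, 2025) or on bias spans (LCS; Yang, Chen and Chi, 2026). The last of these works gives span-based minimax rates for TV balls. For discounted problems, Shi et al. (2023) show that TV balls can make learning easier and $\chi^2$ balls can make it harder. Wang et al. (2026) give upper and lower bounds for KL balls. Those comparisons are expressed through the effective horizon, whereas ours involve no horizon.

**Techniques.** We use the matrix-forest theorem (Chebotarev and Agaev, 2002), a change of measure in the spirit of PAC-Bayes bounds (McAllester, 1999), and a total-variance estimate of the kind used by Azar, Munos and Kappen (2013). The moment-matching method is due to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Our main hard instance is built from the reset chain in Theorem 3 of LCS. Two competing reset chains also appear in Haddad and Monmege (2018).

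*Table 1. Samples per state-action pair, omitting logarithms.*

| Uncertainty | Task | Samples | Origin |
|---|---|---|---|
| KL, $f_k$ | gain, policy (uniformly ergodic) | $O(t_{\rm mix}^2/(p\varepsilon^2))$ | Chen et al. |
| TV | policy (unichain) | $O((H+\delta H^2)/\varepsilon^2)$ | Yang et al. |
| all four | gain; policy | $O(H^2/(p\varepsilon^2))$; $O(H^2/(p^2\varepsilon^2))$ | LCS |
| KL, $f_k$ | gain, policy | $\Theta(N_0(K+\Lambda))$ | this paper |
| TV | gain, one action | $\Theta(N_0/\Lambda)$ | this paper |
| Wasserstein | gain, one action | $\Theta(N_0S)$ | this paper |

## 3 Preliminaries and Problem Formulation

### 3.1 Robust MDPs and Rectangularity

The state space $\mathcal S$ has $S$ elements. There are $K$ *decision states* with $A\ge2$ actions each, and every other state has one action. The model of LCS is the case $K=S$. The case $K=0$ is their model with a single action, and there we set $A=1$ and omit actions from the notation. Rewards $r(s,a,x)\in[0,1]$ are known, and the nominal rows $P_{s,a}$ are unknown. We write $q[v]=\sum_xq(x)v(x)$.

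Let $f_1(t)=t\log t-t+1$, and let $f_k(t)=(t^k-kt+k-1)/(k(k-1))$ for $k>1$. Define $D_k(q\|q_0)=q_0[f_k(q/q_0)]$ if $q\ll q_0$, and $D_k(q\|q_0)=\infty$ otherwise. Thus $k=1$ is KL. The set $\mathcal P$ of feasible kernels $Q$ has one of two structures:

- *SA-rectangular:* each row satisfies $D_k(Q_{s,a}\|P_{s,a})\le\delta$. We put $\zeta=1$.
- *S-rectangular:* at each state, the average of these divergences over the available actions is at most $\delta$. We put $\zeta=A$.

For $K=0$ we also consider the TV constraint $\frac12\|Q_s-P_s\|_1\le\delta$ and the Wasserstein constraint $W_\ell(Q_s,P_s)\le\delta$, with order $\ell\ge1$ and a known ground metric $\rho$.

**Assumption 1.** Every positive entry of $P$ is at least $p$, and one of the following holds.

- **(a)** KL or $f_k$: $P$ is weakly communicating and $0\le\zeta\delta\le p/\max\{8,4k\}$.
- **(b)** TV: $K=0$ and $0<\delta\le p/2$.
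- **(c)** Wasserstein: $K=0$, distinct states are at distance at least $1$, and $0<\delta^\ell\le p/2$.

The radius condition in (a) is the one under which LCS prove their exponential span bound. Positive constants $c,C$ may change between occurrences. They depend only on $k$ in case (a) and are absolute otherwise.

### 3.2 Gain and Bellman Equation

The robust gain $g^\pi(s)$ is the infimum, over history-dependent choices of kernels in $\mathcal P$, of
$$\limsup_{T\to\infty}\frac1T\,\mathbb E_s\sum_{t<T}r(S_t,A_t,S_{t+1}).$$
The Bellman operator is
$$\mathcal Tv(s)=\max_{\phi}\min_{Q\in\mathcal P}\sum_a\phi(a)\,Q_{s,a}[r(s,a,\cdot)+v],$$
where $\phi$ ranges over distributions on the actions at $s$.

**Proposition 1** (LCS, Propositions 1–2, Corollary 1 and Appendix E). *Consider a TV or Wasserstein ball of positive radius, or a divergence ball around a weakly communicating kernel whose positive entries exceed $k\zeta\delta$. Then $\mathcal Tu=u+g^*\mathbf 1$ has a solution. The number $g^*$ is the optimal robust gain from every state, and a stationary policy greedy for $u$ attains it. The optimal robust discounted values satisfy $(1-\gamma)v^*_\gamma\to g^*\mathbf 1$ as $\gamma\uparrow1$. For every $v$,*
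$$\min_s(\mathcal Tv-v)(s)\le g^*\le\max_s(\mathcal Tv-v)(s).\tag{1}$$

This covers $0<K<S$ as well, since by convexity replacing a single action by $A$ copies does not change $\mathcal T$.

### 3.3 Sampling Model

As in LCS, the learner receives $n$ independent samples from every nominal row. *Gain estimation* asks for $\widehat g$ with $|\widehat g-g^*|\le\varepsilon$. *Policy learning* asks for a stationary, possibly randomized, $\widehat\pi$ with $\|g^*\mathbf 1-g^{\widehat\pi}\|_\infty\le\varepsilon$.

## 4 Learning Guarantees and Lower Bounds

### 4.1 Upper Bounds

> **Algorithm 1 (undiscounted plug-in).** Form the empirical kernel $\widehat P$ and the set $\widehat{\mathcal P}$ of radius $\delta$ around it. Solve its average-reward Bellman equation, and return the gain $\widehat g$ and a greedy policy $\widehat\pi$. If there is no solution, return $0$ and any policy.

The algorithm needs neither $p$ nor a span bound.

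**Theorem 1.** *Let $\beta\in(0,1)$ and $L=\log(4S^2A/\beta)$. Under the corresponding case of Assumption 1, with probability at least $1-\beta$,*

$$\text{(a)}\quad|\widehat g-g^*|+\|g^*\mathbf 1-g^{\widehat\pi}\|_\infty\le C\sqrt{\frac{S(K+\Lambda)L}{np}},$$

$$\text{(b)}\quad|\widehat g-g^*|\le CL\sqrt{\frac{S}{\Lambda np}},\qquad\qquad\text{(c)}\quad|\widehat g-g^*|\le CS\sqrt{\frac{L}{np}}.$$

### 4.2 Lower Bounds

**Theorem 2.** *Let $S\ge64$, $p\le1/64$ and $\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ is an absolute constant. Fix a case of Assumption 1, admissible values of $K,A,\delta$, and the rectangularity. If a procedure estimates the gain with success probability at least $3/4$ on every such model, then*

$$\text{(a)}\ \ n\ge\frac{cN_0(K+\Lambda)}{\log(2(K+\Lambda))},\qquad\text{(b)}\ \ n\ge\frac{cN_0}{\Lambda},\qquad\text{(c)}\ \ n\ge\frac{cN_0S}{\log S}.$$

*In (c) we assume $\delta^\ell\ge(16p)^{S/16}$, and the models range over all admissible metrics. Bound (a) also holds for policy learning when $K\ge1$.*

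For $K=S$, the total sample size in case (a) is therefore $\widetilde\Theta(S^3A/(p\varepsilon^2))$ for both tasks.

### 4.3 The Discounted Reduction

The algorithm of LCS solves the empirical robust discounted problem with $\gamma=1-n^{-1/2}$. It returns a greedy policy and the vector $(1-\gamma)\widehat v_\gamma^*$. A sharper analysis cannot make it polynomial.

**Theorem 3.** *Let $S\ge2$, $p\le1/2$ and $\varepsilon\le1/4$. There is a communicating two-action MDP with the following property at every radius allowed by Assumption 1(a). If $n<p^{-2(S-1)}/(64\varepsilon^2)$, then with probability at least $1/2$ both outputs of that algorithm have error at least $2\varepsilon$.*

*Remark.* These results concern uniform sampling, and we make no claim about running time. The metric used for Theorem 2(c) has a large diameter. Some such feature is needed, because under the discrete metric a Wasserstein ball is a TV ball.

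## 5 A Hard MDP Family

A *coin* with parameter $x$ is a state that advances with nominal probability $x$ and otherwise returns to a specified state. A *line* is a sequence of coins.

**Definition 1 (ring).** Let $F=\lfloor S/8\rfloor$, and let $J,m$ be positive integers with $Jm\le S/32$. Fix $[x_0-h,x_0+h]\subseteq[4p,8p]$, $y\in[p,8p]$ and $t\in[-1,1]^J$. The ring is
$$s_0\to\text{gate}\to F\text{ coins}\to\text{block }1\to\cdots\to\text{block }J\to s_1\to(F+Jm)\text{ coins}\to s_0.$$
The reward is $0$ at $s_0$, $1$ at $s_1$, and $1/2$ at all other states. The states $s_0$, $s_1$ and the gate advance deterministically. If $K\ge1$, the gate also has a self-loop action.

The coins after $s_1$ have parameter $y$ and return to $s_1$. All other coins return to $s_0$, and the first $F$ of them have parameter $x_0$. Block $j$ begins with a *switch* leading to one of two parallel lines of $m$ coins. The *reference line* has parameter $x_0$, and the *test line* has parameter $x_0+ht_j$. We use three kinds of switch.

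- *Controller:* a decision state that selects a line deterministically.
- *Walk:* a walk on $\{-m+1,\dots,m-1\}$, entered at $0$, which moves in each direction with probability $p$ and otherwise stays. Its exits $\pm m$ are the starts of the two lines.
- *Trap (Wasserstein only):* a nominally absorbing state and two relay states, one leading deterministically to each line. These three states are at mutual distance $1$. All other distances in the model equal a large number $\bar\rho$.

The gain depends on a product of one factor per block, and the switch gives the $j$th factor a kink at $t_j=0$. A divergence adversary can bias each step of the walk by about $\sqrt{\delta/p}$. A walk of length $\sqrt{p/\delta}$ thus lets it shift the exit probability by a constant, and about $S\sqrt{\delta/p}$ such walks fit into the model. This is where $\Lambda$ comes from.

## References

- Azar, M. G., Munos, R., Kappen, H. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91.
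- Cai, T., Low, M. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.
- Chatterjee, K. (2012). Robustness of structurally equivalent concurrent parity games. *FoSSaCS*.
- Chebotarev, P., Agaev, R. (2002). Forest matrices around the Laplacian matrix. *Linear Algebra Appl.* 356.
- Chen, Z., Wang, S., Si, N. (2025). Sample complexity of distributionally robust average-reward reinforcement learning. arXiv:2505.10007.
- Haddad, S., Monmege, B. (2018). Interval iteration algorithm for MDPs and IMDPs. *Theoret. Comput. Sci.* 735.
- Křetínský, J., Pérez, G., Raskin, J.-F. (2018). Learning-based mean-payoff optimization in an unknown MDP under omega-regular constraints. arXiv:1804.08924.
- Lepski, O., Nemirovski, A., Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.
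- Lu, C., Chen, Z., Si, N. (2026). Distributionally robust average-reward reinforcement learning: finite-sample guarantees under weak communication. arXiv:2609.32727.
- McAllester, D. (1999). PAC-Bayesian model averaging. *COLT*.
- O'Cinneide, C. (1993). Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math.* 65.
- Shi, L., Li, G., Wei, Y., Chen, Y., Geist, M., Chi, Y. (2023). The curious price of distributional robustness in reinforcement learning with a generative model. *NeurIPS*.
- Solan, E. (2003). Continuity of the value of competitive Markov decision processes. *J. Theoret. Probab.* 16.
- Wang, Y., Deng, Z., Bastian, N., Zou, S. (2026). Improved sample complexity of robust reinforcement learning with KL uncertainty sets. arXiv:2611.33592.
- Wiesemann, W., Kuhn, D., Rustem, B. (2013). Robust Markov decision processes. *Math. Oper. Res.* 38.
- Xu, Y., Mondal, W. U., Aggarwal, V. (2025). Finite-sample analysis of policy evaluation for robust average reward reinforcement learning. arXiv:2502.16816.
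- Yang, Y., Chen, Y., Chi, Y. (2026). Robust average-reward Markov decision processes: minimax-optimal learning via plug-in reductions. arXiv:2608.06545.
- Zurek, M., Chen, Y. (2024). Span-based optimal sample complexity for weakly communicating and general average reward MDPs. arXiv:2403.11477.
- Zurek, M., Chen, Y. (2026). Bellman residual bracketing: resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566.

## Appendix A. Basic Properties

**Lemma 1.** *Let the positive entries of $q_0$ be at least $2p/3$. Let $q=q_0(1+\xi)$ satisfy $D_k(q\|q_0)\le B\le p/\max\{8,4k\}$. Then $1/4\le1+\xi\le2$ and $|\xi|\le C\sqrt{B/p}$ on the support of $q_0$. If the positive entries of $q_0$ are at least $p$, then $1+\xi\ge1/2$.*

*Proof.* First, $f_k(1/2)\ge1/\max\{8,4k\}$. For $k\le2$ this follows from $f_k''(t)=t^{k-2}\ge1$ on $(0,1]$. For $k\ge2$ it is equivalent to $2^{-k}+k/4\ge3/4$, whose left side is increasing and equals $3/4$ at $k=2$.

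By convexity, $f_k(1/4)\ge\frac32f_k(1/2)$. Also $f_k(2)\ge f_1(2)>3/16$. The stated ranges now follow from $q_0(x)f_k(1+\xi(x))\le B$. The bound on $|\xi|$ follows because $f_k''\ge c$ on $[1/4,2]$. ∎

The next lemma moves a feasible row to a ball with a nearby center while barely changing its likelihood ratio.

**Lemma 2.** *Let $|q_1-q_0|\le\theta q_0$ entrywise, with $0<\theta\le1/4$. For every distribution $q=q_0(1+\xi)$ there is a distribution $q'=q_1(1+\xi')$ with*
$$D_k(q'\|q_1)\le D_k(q\|q_0),\qquad\|\xi'-\xi\|_\infty\le5\theta\|\xi\|_\infty.$$

*Proof.* Put $B=D_k(q\|q_0)$ and $a=q_0[\xi_+]=q_0[\xi_-]\le1$. Jensen's inequality gives
$$B=q_0[f_k(1+\xi_+)]+q_0[f_k(1-\xi_-)]\ge f_k(1+a)+f_k(1-a).$$
Since $q_0[\xi]=0$, we have $|q_1[\xi]|\le2\theta a\le\theta\|\xi\|_\infty$. Define $\xi'=(1-4\theta)(\xi-q_1[\xi])$. Then $q_1[\xi']=0$, and the second claim holds.

We can write $1+\xi'=(1-4\theta)(1+\xi)+4\theta(1+b)$ for a constant $b$ with $|b|\le a/2$. Hence $q'\ge0$ and $f_k(1+b)\le B/2$. By convexity,
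$$D_k(q'\|q_1)\le(1-4\theta)(1+\theta)B+2\theta B\le B.\qquad∎$$

For a deterministic policy $d$ and a map $\sigma:\mathcal S\to\mathcal S$, put $Q_d(\sigma)=\prod_sQ_{s,d(s)}(\sigma(s))$. For a stationary policy $\pi$, put $\pi(d)=\prod_s\pi(d(s)\mid s)$. Let $v_\gamma^{\pi,Q}$ and $g^{\pi,Q}$ be the discounted value and the gain under a fixed kernel $Q$.

**Lemma 3.** *There are at most $2S^2A^K$ polynomials $U_{d,j,s}$ and $V_{d,j}$, each of the form $\sum_\sigma b(\sigma)Q_d(\sigma)$ with fixed coefficients $b\ge0$, such that with $\tau=(1-\gamma)/\gamma$,*
$$(1-\gamma)v_\gamma^{\pi,Q}(s)=\frac{\sum_{d,j}\pi(d)\tau^jU_{d,j,s}(Q)}{\sum_{d,j}\pi(d)\tau^jV_{d,j}(Q)}.\tag{2}$$

*Proof.* Let $M$ be a stochastic matrix. Give each spanning forest directed toward its roots the weight $\tau^{\#\text{roots}}\prod_{x\to x'}M(x,x')$. The matrix-forest theorem states that the $(s,z)$ entry of $\tau((1+\tau)I-M)^{-1}=(1-\gamma)(I-\gamma M)^{-1}$ is the weighted fraction of forests in which $s$ has root $z$.

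Apply this to the chain induced by $(\pi,Q)$. Let each root also draw an action and a successor, which multiplies each weight by a sum equal to one. Forests then become pairs $(\sigma,R)$ in which $R\subseteq\mathcal S$ meets every forward orbit of $\sigma$.

Let $V_{d,j}$ be the sum of $Q_d(\sigma)$ over such pairs with $|R|=j$. Let $U_{d,j,s}$ be the same sum weighted by $r(z,d(z),\sigma(z))$, where $z$ is the first point of $R$ on the orbit of $s$. Expanding the products over actions gives (2). ∎

**Lemma 4.** *If all kernels in $\mathcal P$ have the same support, then $g^\pi(s)=\min_{Q\in\mathcal P}g^{\pi,Q}(s)$ for every stationary $\pi$.*

*Proof.* The lowest power of $\tau$ present in the denominator of (2) does not depend on $Q$. Its coefficient is bounded away from zero on the compact set $\mathcal P$. Since $U_{d,j,s}\le V_{d,j}$, the convergence $(1-\gamma)v_\gamma^{\pi,Q}\to g^{\pi,Q}$ is uniform in $Q$.

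In the discounted problem a stationary adversary is optimal (Wiesemann, Kuhn and Rustem, 2013). The upper Cesàro limit of a bounded sequence is at least its upper Abel limit. Therefore
$$g^\pi(s)\ge\lim_{\gamma\uparrow1}\min_Q(1-\gamma)v_\gamma^{\pi,Q}(s)=\min_Qg^{\pi,Q}(s).$$
The reverse inequality is immediate. ∎

## Appendix B. Perturbation Bounds

This appendix proves Theorem 1. Let $\eta=\sqrt{3L/(np)}$, and let $\Omega$ be the event that $|\widehat P-P|\le\eta P$ entrywise. A Chernoff bound gives $\mathbb P(\Omega)\ge1-\beta/2$ when $\eta\le1$. All gains lie in $[0,1]$, so by enlarging $C$ we may assume that the claimed bound, without its factor $C$, is below a small constant. In particular, $\eta\le1/10$. On $\Omega$, Proposition 1 applies to the empirical model.

### B.1 Divergence Balls

Put $\Gamma=K+\Lambda\le3S$ and $e_n=\sqrt{S\Gamma L/(np)}$. Let $B_s=\zeta\delta$ at decision states and $B_s=\delta$ elsewhere. Every feasible row at $s$ has divergence at most $B_s$, and $\sum_s\sqrt{B_s/p}\le\Gamma$.

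*Matching the two balls.* Call $Q=P(1+\xi)\in\mathcal P$ and $\widehat Q=\widehat P(1+\widehat\xi)\in\widehat{\mathcal P}$ *matched* if $|\xi-\widehat\xi|\le C\eta\sqrt{B_s/p}$ on all rows at each state $s$. On $\Omega$, apply Lemmas 1 and 2 row by row, with $\theta=2\eta$ and in both directions. Every kernel in either set then has a match in the other. This works for both rectangularities because no row's divergence increases.

For $\sigma$ with $P_d(\sigma)>0$, define
$$W_d(\sigma)=\sum_s\left(\frac{\widehat P_{s,d(s)}(\sigma(s))}{P_{s,d(s)}(\sigma(s))}-1\right).$$
The ratios $1+\xi$ and $1+\widehat\xi$ are at least $1/4$, and $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$. So on $\Omega$ every matched pair satisfies
$$\left|\log\frac{\widehat Q_d(\sigma)}{Q_d(\sigma)}-W_d(\sigma)\right|\le S\eta^2+C\eta\Gamma\le Ce_n.\tag{3}$$

*Change of measure.* Fix a polynomial of Lemma 3 that is nonzero at $P$. The others vanish on both balls. Let $\mu_Q$ be the probability distribution on maps $\sigma$ proportional to $b(\sigma)Q_d(\sigma)$. Lemma 1 gives $|\log(Q_d(\sigma)/P_d(\sigma))|\le C\Gamma$, so
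$$\mu_Q\le e^{C\Gamma}\mu_P\qquad\text{for all }Q\in\mathcal P.\tag{4}$$

The $S$ terms of $W_d(\sigma)$ are independent. The binomial moment generating function gives $\mathbb Ee^{\pm\lambda W_d(\sigma)}\le e^{S\lambda^2/(np)}$ for $0\le\lambda\le np$. Choose
$$\lambda=\Gamma L/e_n=npe_n/S\in[1,np],$$
so that $S\lambda^2/(np)=\Gamma L$. The measure $\mu_P$ is not random. By Markov's inequality and a union bound, with probability at least $1-\beta/2$,
$$\mu_P[e^{\pm\lambda W_d}]\le(8S^2A^K/\beta)\,e^{\Gamma L}\le e^{C\Gamma L}$$
for all the polynomials and both signs. By Jensen's inequality and (4), simultaneously for all $Q\in\mathcal P$,
$$\mu_Q[e^{\pm W_d}]\le\mu_Q[e^{\pm\lambda W_d}]^{1/\lambda}\le e^{Ce_n}.$$
Since $\mu_Q[e^{W_d}]\,\mu_Q[e^{-W_d}]\ge1$, it follows that $|\log\mu_Q[e^{W_d}]|\le Ce_n$.

*Conclusion.* By (3), passing from $Q$ to a matched $\widehat Q$ multiplies each polynomial by a factor in $[e^{-Ce_n},e^{Ce_n}]$. So the ratio (2), which lies in $[0,1]$, changes by at most $Ce_n$ for every $\pi$ and $\gamma$. Let $\gamma\uparrow1$ and minimize over each ball using Lemma 4. The true and empirical robust gains of every stationary policy then differ by at most $Ce_n$. Applying this to $\widehat\pi$ and to an optimal policy proves (a). ∎

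### B.2 TV Balls

Put $m=\min\{S,\sqrt{p/\delta}\}$, so that $1\le m\le2S/\Lambda$.

*Reduction to a linear system.* Normalize a Bellman solution by $\min u=0$, and put $z_s=r(s,\cdot)+u$. A worst-case row moves mass $\delta$ from a maximizer $b(s)$ of $z_s$ on the support of $P_s$ to a global minimizer of $z_s$. Define
$$T_s=P_s-\delta\mathbf 1_{b(s)},\qquad\bar r(s)=T_s[r(s,\cdot)]+\delta\min z_s-g^*\in[-1,1].$$
Then $u=(I-T)^{-1}\bar r$ and $T\ge P/2$. On $\Omega$, let $\widehat T=T+\widehat P-P\ge0$ and $\widehat u=(I-\widehat T)^{-1}\bar r$.

With $\widehat z_s=r(s,\cdot)+\widehat u$, the empirical Bellman operator satisfies
$$\widehat{\mathcal T}\widehat u(s)=\widehat P_s[\widehat z_s]-\delta\max_{\operatorname{supp}P_s}\widehat z_s+\delta\min\widehat z_s.$$
This is within $3\delta\|\widehat u-u\|_\infty$ of $\widehat T_s[\widehat z_s]+\delta\min z_s$, which in turn is within $\eta$ of $\widehat u(s)+g^*$. By (1),
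$$|\widehat g-g^*|\le\eta+3\delta\|\widehat u-u\|_\infty.\tag{5}$$

*Influence of one row.* Fix a state $z$. For a nonnegative matrix $M$ with row sums $1-\delta$, put $v=(I-M)^{-1}\bar r$ and $\mu=\delta\mathbf 1_z^\top(I-M)^{-1}$. Then $\|v\|_\infty\le1/\delta$ and $\mu$ is a probability vector. Define
$$I_s=\mu(s)\sqrt{M_s[(v-v(s))^2]}.$$
Since $M_s[v]=v(s)-\bar r(s)$,
$$M_s[(v-v(s))^2]\le M_s[v^2]-v(s)^2+2v(s)\bar r(s).$$
Averaging under $\mu$ bounds the left side by $2/\delta$, because $\mu(M-I)=-\delta\mathbf 1_z^\top$. By Cauchy–Schwarz,
$$\sum_sI_s\le\sqrt{2/\delta}.\tag{6}$$

View $M$ as a chain killed with probability $\delta$ at each step. Let $\varphi(x)$ be its probability of reaching $s$ from $x$, which does not depend on row $s$. Then
$$\mu(s)=\frac{\delta\varphi(z)}{\delta+M_s[1-\varphi]}.\tag{7}$$
From $x$, the expected number of steps before reaching $s$ or being killed is $(1-\varphi(x))/\delta$. Hence $|v(x)-v(s)|\le2(1-\varphi(x))/\delta$, and (7) gives $\mu(s)M_s[|v-v(s)|]\le2$. If $M_s=T_s$, the positive entries of this row are at least $p/2$, so
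$$I_s\le2\sqrt{2/p}.\tag{8}$$

*Replacing rows in random order.* Replace the rows of $T$ by those of $T+\widehat P-P$, one at a time, in an independent uniformly random order $s_1,\dots,s_S$. Using the matrix just before step $i$, define
$$a_i=\tfrac13\sqrt p\,I_{s_i}\in[0,1],\qquad\Xi_i=\mu(s_i)(\widehat P_{s_i}-P_{s_i})[v].$$
Set both to zero once a negative entry has appeared, which never happens on $\Omega$.

By the resolvent identity, step $i$ changes $\delta v(z)$ by $\Xi_i$ with $\mu(s_i)$ replaced by its new value. On $\Omega$, row $s_i$ changes by a relative amount at most $2\eta$. So by (7), $\mu(s_i)$ changes by a relative amount at most $3\eta$, and
$$\delta|\widehat u(z)-u(z)|\le\Big|\sum_i\Xi_i\Big|+3\eta\sum_i|\Xi_i|.\tag{9}$$

By (6), the mean of $a_i$ given the past is at most $\sqrt{p/\delta}/(2(S-i+1))$. Using $e^a\le1+2a$ on $[0,1]$, we get
$$\mathbb E\exp\Big(\sum_ia_i\Big)\le\exp\big(\sqrt{p/\delta}\,(1+\log S)\big).\tag{10}$$
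Given the past and $s_i$, the variable $\Xi_i$ is the centered average of $n$ independent copies of $\mu(s_i)(v(X)-v(s_i))$ with $X\sim P_{s_i}$. Each copy has second moment at most $18a_i^2/p$ and absolute value at most $5a_i/p$. Therefore
$$\mathbb E[e^{\lambda\Xi_i}\mid\text{past},s_i]\le e^{18\lambda^2a_i^2/(np)}\qquad\text{when }5|\lambda|a_i\le np.\tag{11}$$

Outside an event of probability $\beta/(2S)$, Markov's inequality now gives three bounds:

- $\sum_ia_i\le CLm$, from (10) and $\sum_ia_i\le S$;
- $|\Xi_i|\le Ca_i\sqrt{L/(np)}$ for all $i$, from (11) with $|\lambda|a_i=\sqrt{npL}$;
- $|\sum_i\Xi_i|\le18\lambda\sum_ia_i^2/(np)+CL/\lambda$ for $\lambda=\sqrt{np/m}$, from the exponential supermartingales given by (11).

So (9) is at most $CL\sqrt{m/(np)}+CL^2m/(np)$, and the first term dominates. A union bound over $z$, together with (5), proves (b). ∎

### B.3 Wasserstein Balls

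A feasible transport plan moves mass at most $\delta^\ell\le p/2$. On $\Omega$, the same moves are therefore available from $P_s$ and from $\widehat P_s$. Thus $Q\mapsto\widehat Q=Q+\widehat P-P$ is a bijection from $\mathcal P$ to $\widehat{\mathcal P}$.

Since $Q\ge P/2$, we have $|\widehat Q-Q|\le2\eta Q$. Each monomial in (2) has degree $S$, so (2) changes by at most $CS\eta$. Minimizing over $Q$ and letting $\gamma\uparrow1$ proves (c), by Proposition 1. ∎

## Appendix C. Lower Bounds

### C.1 The Gain of the Ring

*Completing the model.* The ring has at most $3+2F+6Jm\le S/2$ states. Add states that move deterministically to $s_0$ until there are $S$.

If $K\le S/2$, the decision states are the gate (when $K\ge1$), the controller switches, and enough added states. If $K>S/2$, we will not use walk switches, and we make every ring state and enough added states into decision states. Extra actions at a coin jump to $s_0$. Extra actions elsewhere repeat an existing deterministic action. Without traps, the model is weakly communicating.

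*Coins.* All coins have the same divergence budget. Let $\underline q(x)$ and $\overline q(x)$ be the smallest and largest feasible advance probabilities of a coin with parameter $x$. In case (c), set both equal to $x$. By Lemma 1,
$$x/2\le\underline q(x)\le x\le\overline q(x)\le2x\qquad(p\le x\le1/2).$$
Joint convexity of $D_k$ makes $\underline q$ convex and $\overline q$ concave on $[0,1]$. Since $\underline q(0)=0$ and $\underline q(1)=1$, the one-sided slopes of $\underline q$ on $[4p,8p]$ lie in $[1/2,2]$. By continuity, $\overline q(y)$ takes every value in $[2p,8p]$ as $y$ ranges over $[p,8p]$.

*Switches.* In a walk, the row $(p(1-\theta),1-2p,p(1+\theta))$ is feasible for $\theta=c\sqrt{\delta/p}$. By the gambler's ruin formula, it gives an exit on the right with probability at least $1/(1+e^{-2\theta m})$. By symmetry, the extreme feasible exit probabilities are $1/2\pm\omega$ for some $\omega$, and $\omega\ge c$ when $m\ge\sqrt{p/\delta}$. For the other two switches put $\omega=1/2$.

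Let $\chi=1$ for controller switches and $\chi=-1$ otherwise. Define
$$\Theta(t)=\left(\frac{\underline q(x_0+ht)}{\underline q(x_0)}\right)^m,\qquad\psi(t)=\log\left(\frac{1+\Theta(t)}2+\chi\omega|\Theta(t)-1|\right),$$
$$X^*=\underline q(x_0)^{F+Jm}e^{\sum_j\psi(t_j)},\qquad Y^*=\overline q(y)^{F+Jm},\qquad Z^*=X^*/Y^*.$$
Because $e^{\psi(t)}$ lies between $1$ and $\Theta(t)$, we always have $X^*\in[(2p)^{F+Jm},(8p)^{F+Jm}]$. The parameter $y$ can give $Y^*$ any value in this interval.

For a stationary policy $\pi$, let $\alpha$ be its probability of advancing at the gate.

**Lemma 5.** *Let $1/2\le Z^*\le2$. In case (a), for every stationary $\pi$,*
$$Z^*\ge1\ \Longrightarrow\ g^*\ge\tfrac12+\tfrac1{20}(Z^*-1)\ \text{ and }\ g^\pi(s_0)\le\tfrac12+\tfrac\alpha2(Z^*-1),$$
$$Z^*\le1\ \Longrightarrow\ g^\pi(s_0)\le\tfrac12-\tfrac\alpha{14}(1-Z^*).$$
*In case (c), $g^*$ has a limit as $\bar\rho\to\infty$. The limit is at least $1/2$ if $Z^*\ge1$, and at most $1/2-(1-Z^*)/14$ if $Z^*\le1$.*

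*Proof.* If $\alpha=0$, the gain from $s_0$ is $1/2$, so let $\alpha>0$. Fix $Q$ and cut the trajectory into excursions at its visits to $\{s_0,s_1\}$. Let $X$ be the probability that an excursion from $s_0$ ends at $s_1$, and $Y$ the probability that one from $s_1$ ends at $s_0$. Let $T_0,T_1$ be their mean durations.

The two kinds of excursion occur with frequencies proportional to $Y$ and $X$. Relative to a reward of $1/2$ per step, they earn $-1/2$ and $+1/2$. With $Z=X/Y$,
$$g^{\pi,Q}(s_0)=\frac12+\frac{Z-1}{2(ZT_1+T_0)}.\tag{12}$$

Every coin advances with probability at most $16p\le1/4$, so an excursion visits at most $4/3$ coins on average. Switch $j$ is reached with probability at most $(16p)^F4^{-(j-1)}$. A controller switch lasts one step. A walk exits within any $m$ steps with probability at least $(p/2)^m$, so it lasts at most $m(2/p)^m$ steps on average. Since $F\ge4m$ and $(16p)^4\le p/4$, the expected time spent in switches is at most $2/3$. Thus
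$$T_1\le3,\qquad1/\alpha\le T_0\le4/\alpha.\tag{13}$$

Consider the policy that always advances at the gate, avoids the extra coin actions and selects the better line at each controller switch. It has $X\ge X^*$ and $Y\le Y^*$ against every $Q$. Conversely, consider the kernel that uses $\overline q$ on the coins after $s_1$, uses $\underline q$ on the other coins, and steers each walk as far as possible toward the worse line. It gives $X\le X^*$ and $Y\ge Y^*$ against every policy. Case (a) follows from (12), (13) and Lemma 4.

For (c), first forbid all transport over distance $\bar\rho$. The adversary then faces a finite weakly communicating MDP whose actions are the vertices of its polytopes. This MDP has a Bellman solution $(u,g_\infty)$, with $g_\infty=\min_Qg^Q(s_0)$.

A kernel that leaves some trap absorbing has gain $1/2$. Every other kernel satisfies (12) with $Z\ge Z^*$. Equality holds when each trap moves mass $\delta^\ell$ to the relay of the worse line. Each switch then lasts at most $2\delta^{-\ell}$ steps on average. Since $(16p)^F\le\delta^\ell/64$, (13) holds for this kernel. So $g_\infty$ satisfies the stated bounds.

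For finite $\bar\rho$, each feasible row is within TV distance $(\delta/\bar\rho)^\ell$ of a restricted one. By (1), $|g^*-g_\infty|\le(\delta/\bar\rho)^\ell\operatorname{Span}(u)$, which tends to zero. ∎

### C.2 Proof of Theorem 2(a) and (c)

*Reduction to testing.* Put $\Delta=600\varepsilon$, and take $\varepsilon_0$ small enough that $\Delta\le1/5$. Call a ring *positive* if $\log Z^*\in[\Delta,3\Delta]$ and *negative* if $-\log Z^*\in[\Delta,3\Delta]$. Only finitely many rings occur below. In case (c), choose $\bar\rho$ so that the gain of each positive or negative one is within $\varepsilon$ of its limit.

By Lemma 5, the gains of positive and negative rings are separated by at least $\Delta/28-2\varepsilon>2\varepsilon$. An $\varepsilon$-accurate estimate therefore identifies the sign.

If $K\ge1$, so does an $\varepsilon$-optimal policy. In a positive ring, a policy with $\alpha\le1/20$ loses at least $\Delta/40>\varepsilon$. In a negative ring, $g^*=1/2$, and a policy with $\alpha>1/20$ loses at least $\Delta/560>\varepsilon$.

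Let $\Gamma=K+\Lambda$ in case (a) and $\Gamma=S$ in case (c). Let $C_0$ be a sufficiently large constant.

*The case $\Gamma\le C_0$.* Use a single block with no switch, consisting only of a test line of length $m=\lfloor S/32\rfloor\ge2$. Take $x_0=4p$, and let the test line have parameter $x\in\{4p,4p+h\}$. Lemma 5 and its proof apply with $X^*=\underline q(4p)^F\underline q(x)^m$. For $h\le4p$, the slope bound gives
$$m\log\frac{\underline q(4p+h)}{\underline q(4p)}\ge\frac{mh}{16p}.$$
So some $h\le32p\Delta/m$ makes the left side equal to $2\Delta$. Choose $y$ so that the two rings have $Z^*=e^{\pm\Delta}$.

The KL divergence between their sample laws is at most $nmh^2/(2p)\le Cnp\varepsilon^2/m$. By Pinsker's inequality, success probability $3/4$ requires $n\ge cN_0$, which suffices in this case.

*Parameters when $\Gamma>C_0$.* Choose the switches as follows.

- In case (a) with $K\ge S\sqrt{\delta/p}$, use controllers, with $J=\min\{K-1,\lfloor S/32\rfloor\}$ and $m=\lfloor S/(32J)\rfloor$. This includes $K>S/2$.
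- In the rest of case (a), use walks, with $m=\lceil\sqrt{p/\delta}\rceil$ and $J=\lfloor S/(32m)\rfloor$.
- In case (c), use traps, with $m=1$ and $J=\lfloor S/32\rfloor$.

In each case $J\asymp\Gamma$, $Jm\asymp S$ and $\omega\ge c$.

*Isolating the kink.* Write $h=p\vartheta/m$, where $\vartheta\le1$ is small and will be fixed below. The interval $[4p,8p]$ contains at least $p/h$ non-overlapping intervals of length $2h$. The slope of $\underline q$ increases by at most $3/2$ in total, so on one of them it varies by at most $2h/p$. Let $x_0$ be its midpoint. Then, for some $\kappa\in[1/16,1]$ and uniformly in $t\in[-1,1]$,
$$\frac{\underline q(x_0+ht)}{\underline q(x_0)}=1+\frac{\kappa\vartheta t}{m}+O\Big(\frac{\vartheta^2}{m^2}\Big).$$
Consequently, with an absolute implied constant,
$$\psi(t)=\kappa\vartheta\big(t/2+\chi\omega|t|\big)+O(\vartheta^2).\tag{14}$$

*Two priors.* Let $D$ be the least even integer with $2^D\ge16J$. There are probability measures $\nu,\nu'$ on $[-1,1]$ whose first $D$ moments agree and which satisfy $\int|t|\,d(\nu'-\nu)\ge c/D$. This is Lemma 1 of Cai and Low (2011), combined with Bernstein's bound on polynomial approximation of $|t|$. By Carathéodory's theorem we may take both measures finitely supported.

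By (14), there are constants $c_1,c_2>0$ such that $|\int\psi\,d(\nu'-\nu)|\ge c_1\vartheta/D$ whenever $\vartheta D\le c_2$. Set
$$\vartheta=\frac{4\Delta D}{c_1J}.$$
The condition $\vartheta D\le c_2$ holds because $D^2/J$ is small when $C_0$ is large. After relabeling, and replacing one measure by a mixture of the two, we obtain $\nu_+$ and $\nu_-$ with $D$ matching moments and
$$J\int\psi\,d(\nu_+-\nu_-)=4\Delta.$$

Draw $t_1,\dots,t_J$ independently from $\nu_\pm$. Choose $y$ so that $\log Y^*$ is the midpoint of the two means of $\log X^*$. Then $\log Z^*$ has mean $\pm2\Delta$. Its variance is at most $CJ\vartheta^2\le C\Delta^2D^2/J\le\Delta^2/16$. By Chebyshev's inequality, the ring has the corresponding sign with probability at least $15/16$.

A successful learner therefore yields a test between the two priors whose error probabilities sum to at most $2(1/4+1/16)=5/8$.

*Indistinguishability.* Only the test lines depend on $t$. Line $j$ supplies $N=nm$ Bernoulli$(x_0+ht_j)$ samples. Let $R_t$ be their likelihood ratio at $t_j=t$ relative to $t_j=0$, and put $b=h^2/(x_0(1-x_0))\le h^2/(2p)$. Then $\mathbb E_0[R_tR_{t'}]=(1+btt')^N$, so
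$$\mathbb E_0\Big(\int R_t\,d(\nu_+-\nu_-)\Big)^2=\sum_{i>D}\binom Nib^i\Big(\int t^i\,d(\nu_+-\nu_-)\Big)^2\le4\sum_{i>D}\Big(\frac{eNb}{i}\Big)^i.$$

If $Nb\le D/(4e)$, this is at most $\frac434^{-D}$. The two mixtures for one line are then within TV distance $2^{-D}$. The full sample laws are within $J2^{-D}\le1/16$, so the error probabilities of any test sum to at least $15/16$. This is a contradiction.

Hence $np\vartheta^2/(2m)\ge Nb>D/(4e)$, and
$$n\ge\frac{c\,mJ^2}{p\varepsilon^2D}\ge\frac{cN_0\Gamma}{\log(2\Gamma)}.\qquad∎$$

### C.3 Proof of Theorem 2(b)

Let $m=\lfloor\min\{S-1,\sqrt{p/\delta}\}\rfloor$. Then $m\ge1$, $m\ge cS/\Lambda$ and $\delta m^2\le p$. Use states $0,\dots,m$ with rewards $i/m$. The nominal chain moves up with probability $x+\delta$ when $i<m$, moves down with probability $p$ when $i>0$, and otherwise stays. Any remaining states have reward $1$ and move to $0$. We compare $x=p$ with $x=p(1+\theta)$, where $\theta\le1/m$.

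Consider the kernel that moves mass $\delta$ from the highest successor to $0$. Let $u$ be its bias, and put $\nabla_i=u(i+1)-u(i)$, with $\nabla_{-1}=\nabla_m=0$. Subtracting consecutive Poisson equations gives
$$(x+p+\delta)\nabla_i-x\nabla_{i+1}-p\nabla_{i-1}=1/m\qquad(0\le i<m).$$
This system is strictly diagonally dominant with nonpositive off-diagonal entries, so its inverse is nonnegative and $\nabla\ge0$. Each remaining state also has bias at least $u(0)$. The kernel is therefore worst-case for $u$, and its gain is the robust gain.

For $x=p$, substituting $(i+1)(m-i)$ for $\nabla_i$ makes the left side at most $2p+\delta m^2\le3p$. Hence
$$\nabla_i\ge\frac{(i+1)(m-i)}{3mp}.$$

Let $\mu$ be the stationary distribution of the worst-case kernel for $x=p(1+\theta)$. Balancing the flow across the cut between $i$ and $i+1$ gives
$$\mu(i+1)=(1+\theta)\mu(i)-(\delta/p)\sum_{j>i}\mu(j).$$
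Thus $\mu(i)\le e\mu(0)$ for all $i$, so $\mu(0)\ge1/(6m)$. Also $\mu(i+1)\ge\mu(i)-m^{-2}$, so $\mu(i)\ge1/(12m)$ for $i\le m/12$.

With $\nabla$ taken at $x=p$, the two gains differ by
$$p\theta\sum_{i<m}\mu(i)\nabla_i\ge c_3\theta m$$
for an absolute constant $c_3>0$. Take $\theta=3\varepsilon/(c_3m)$, which is at most $1/m$ when $\varepsilon_0$ is small. An $\varepsilon$-accurate estimate then distinguishes the two models. Their sample laws have KL divergence at most $Cnmp\theta^2$. Pinsker's inequality gives $n\ge cm/(p\varepsilon^2)\ge cN_0/\Lambda$. ∎

### C.4 Proof of Theorem 3

We add one action to the chain in Theorem 3 of LCS. The states are $1,\dots,S$. Under the first action, state $1$ is absorbing with reward $1$. Each state $i\ge2$ has reward $0$, and moves to $i-1$ with probability $p$ and to $S$ otherwise. The second action always moves to $S$. Its reward is $1-2\varepsilon$ at $S$ and $0$ elsewhere. This MDP is communicating, and $g^*=1$ by Lemma 1.

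Let $\widehat X_i$ be the product of the empirical advance probabilities at states $2,\dots,i$. By independence, $\mathbb E\widehat X_S=p^{S-1}$. So with probability at least $1/2$ we have $\widehat X_S\le2p^{S-1}$, and then
$$4\varepsilon\widehat X_S<n^{-1/2}=1-\gamma.$$

Put $w=(1-\gamma)\widehat v^*_\gamma\le1$ and $b=w(S)\ge1-2\varepsilon\ge1/2$. The empirical kernel is available to the adversary, so induction gives $w(i)\le b+(1-b)\widehat X_i$ for $i<S$.

Under that kernel, the normalized one-step value of the first action at $S$ is at most $\gamma(b+2\varepsilon\widehat X_S)<b$. The value of the second action is $(1-\gamma)(1-2\varepsilon)+\gamma b\le b$. The Bellman equation therefore forces every greedy policy to use only the second action at $S$, and it forces $b=1-2\varepsilon$.

At state $S$, both the returned estimate and the true gain of the returned policy equal $1-2\varepsilon$. ∎
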